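\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\Nor{\mathcal N}
\newcommand\cA{\mathcal A}
\newcommand\cL{\mathcal L}
\newcommand\cG{\mathcal G}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}

\begin{document}
\title{Exact tests for breaks in the jump behaviour of a time-continuous process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the constancy of the jump measure of a discretely observed It\^o semimartingale can be tested with exactly the nominal level. If drift and volatility are constant on blocks of $k$ sampling intervals and otherwise unrestricted, non-trivial exact tests exist if and only if $k\ge3$. A single test is then exact for every L\'evy measure, sample size and sampling frequency, and it is consistent against every break as the time horizon grows. For positive jumps and a constant drift, the volatility function may be completely arbitrary. The test attains the optimal detection rates on long and on bounded horizons. A construction based on Stein's equation shows that, at high frequency, exactness need not cost any local asymptotic power compared with observing all jumps. We also obtain confidence sets for the break date with finite-sample coverage and stochastically bounded length.
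\end{abstract}

\noindent\textit{Keywords and Phrases:} Change points; L\'evy measure; multiplier bootstrap; similar tests; Stein's equation.

\smallskip
\noindent\textit{AMS Subject Classification:} 60G51, 62G10, 62G20, 62M07.

\section{Introduction}

Inference on the jumps of a discretely observed process has to cope with a drift and a volatility which are unknown and change over time. The usual remedy is asymptotic: as the sampling frequency grows, large increments can be attributed to jumps. At any given frequency, however, a change in the volatility alters the distribution of the large increments too, and it may be mistaken for a change in the jumps. We show that this effect can be removed exactly.

Consider an It\^o semimartingale
\begin{multline}\label{model}
X_t=X_0+\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s
+\int_0^t\!\!\int x1_{\{|x|\le1\}}(\mu-\bar\mu)(ds,dx)\\
+\int_0^t\!\!\int x1_{\{|x|>1\}}\mu(ds,dx),
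\end{multline}
where $W$ is a Brownian motion and $\mu$ is an independent Poisson random measure with intensity $\bar\mu(ds,dx)=ds\,\nu_s(dx)$. The process is observed at the times $i\Delta$, $i=0,\dots,n$, and $T=n\Delta$ is the horizon. The null hypothesis states that the L\'evy measure $\nu_t$ does not depend on $t$.

This problem was introduced by \citet{BHVD}. They treat positive jumps above a fixed size, a smooth L\'evy density and bounded deterministic coefficients, and their tests have asymptotic level $\alpha$ if $T\to\infty$ and $n\Delta^3\to0$. \citet{HVD} cover gradual changes, and \citet{HD} remove the minimal jump size, again for $\Delta\to0$ and $T\to\infty$. On a bounded horizon, \citet{Tod} tests for a varying activity index of a pure jump process. For inference on a constant index in the presence of a Brownian part see \citet{AJ}, \citet{Rei}, \citet{Bull} and \citet{Mies}. All these procedures are justified by high-frequency asymptotics.

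A test is a measurable function $\varphi$ of the increments with values in $[0,1]$. We call it \emph{exact} if $\E\varphi=\alpha$ for every model in the null hypothesis. Suppose that the volatility is constant on blocks of $k$ sampling intervals, with unrelated values on different blocks. The number of nuisance parameters is then proportional to $n$, as in \citet{NS}, and the L\'evy measure is unknown as well. Our main result identifies the breaks from $\nu_1$ to $\nu_2$ which an exact test can detect:
\begin{center}
\begin{tabular}{c|c|c}
block length & constant drift & drift varies between blocks\\ \hline
$k=1$ & those with $\nu_1-\nu_2$ not symmetric & none\\
$k=2$ & all & none\\
$k\ge3$ & all & all
\end{tabular}
\end{center}
In each case one test is consistent against all detectable breaks as $T\to\infty$, whether or not $\Delta\to0$. Against the remaining breaks, placed at a block boundary, every exact test has power $\alpha$. The first entry includes every break in a process with positive jumps.

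The construction for $k=3$ is easy to describe. Take three consecutive increments $x_1,x_2,x_3$ and another such triple $x_1',x_2',x_3'$, and set
\begin{equation}\label{intro}
Z=\Big(\sum_{l=1}^3(x_l+x_l'),\ (x_1-2x_2+x_3)-(x_1'-2x_2'+x_3')\Big).
\end{equation}
The law of $Z$ is invariant under a sign change of the second coordinate if and only if both triples have the same L\'evy measure, whatever their drifts and volatilities. A multiplier bootstrap with random signs is therefore exact. On the other hand, a dominant jump moves $Z$ along a line of slope $1$ or $-2$ if it falls into the first triple, and of slope $-1$ or $2$ if it falls into the second. Thus $Z$ retains the size of the jump and the triple in which it occurred.

For this reason exact tests are also powerful. They detect changes at the rate $T^{-1/2}$ at every frequency. On a bounded horizon they detect every break which can be detected from a continuous record with known parameters, and they attain the optimal rate $(\log n/n)^{\beta/4}$ for jumps of activity $\beta$. Finally, asymptotic tests based on finitely many CUSUM-type statistics of the unobserved jumps have exact counterparts with the same local power.

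Several ingredients have precedents. Pairing observations to obtain an exact test goes back to the Behrens--Fisher problem \citep{Sch,Lin}. That symmetric noise leaves the phase of a characteristic function unchanged is used by \citet{DH}, and \citet{LYS} test the symmetry of paired differences in order to compare two samples up to such noise. Our case $k=1$ applies their idea to L\'evy measures. Exchanging the roles of two unknown noise distributions resembles the cross-relation method of \citet{XLTK}. We also use the differentiation argument behind the Darmois--Skitovich theorem \citep{KLR} and the equation of \citet{Ste} in the form given by \citet{Bar} and \citet{Got}. \citet{RW} combine conservative finite-sample validity with efficiency for a mean. We are not aware of earlier work containing the symmetry of \eqref{intro}, the above classification, or the use of Stein's equation to make a test exact.

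Our exact statements exclude a leverage effect, which \citet{HD} allow. Some such restriction is unavoidable: we prove that exact tests are powerless if the volatility may depend freely on past observations.

Section~\ref{sec:sym} establishes the symmetry, and Section~\ref{sec:boot} turns it into an exact bootstrap. Power and the location of the break are studied in Section~\ref{sec:test}. Section~\ref{sec:no} contains the negative entries of the table. The proofs are collected in Section~\ref{sec:app}.

\section{A reflection symmetry of the increments}\label{sec:sym}

Fix $k\in\{1,2,3\}$ and assume $n=2kN$, discarding a few observations if necessary. We divide the sampling intervals into $2N$ consecutive blocks of length $k$ and write $X_{j,l}$ for the $l$-th increment in block $j$.

\begin{condition}\label{cond}
The coefficients $(b,\sigma)$ are deterministic, or random and independent of $(W,\mu)$, with $\int_0^T(|b_t|+\sigma_t^2)\,dt<\infty$. Moreover:
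\begin{enumerate}
\item[(a)] if $k=1$, then $b$ is constant in time;
\item[(b)] if $k=2$, then $b$ is constant in time and $\sigma^2$ is constant on each block;
\item[(c)] if $k=3$, then $b$ and $\sigma^2$ are affine on each block.
\end{enumerate}
\end{condition}

No bound is imposed on the coefficients, and nothing is assumed about the L\'evy measure. Define vectors $w_l=(a_l,e_l)\in\R^2$ by
\[
\begin{array}{ll}
k=1:& w_1=(0,1),\\
k=2:& w_1=(2,1),\quad w_2=(1,-2),\\
k=3:& w_1=w_3=(1,1),\quad w_2=(1,-2).
\end{array}
\]
With the reflection $R(y_1,y_2)=(y_1,-y_2)$ we set
\[
Y_j=\sum_{l=1}^kX_{j,l}\,w_l,\qquad Z_{ij}=Y_i+RY_j\quad(i\ne j).
\]
We call $\nu_1-\nu_2$ symmetric if it is invariant under $x\mapsto-x$ on sets bounded away from zero.

\begin{theorem}\label{thm:sym}
Assume Condition~\ref{cond}, and let $\nu_t=\nu_1$ on block $i$ and $\nu_t=\nu_2$ on block $j$. Conditionally on $(b,\sigma)$, the vectors $Z_{ij}$ and $RZ_{ij}$ have the same law if and only if
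\begin{enumerate}
\item[(a)] $\nu_1=\nu_2$, in the cases $k=2,3$;
\item[(b)] $\nu_1-\nu_2$ is symmetric, in the case $k=1$.
\end{enumerate}
For L\'evy measures on $(0,\infty)$ the two conditions coincide.
\end{theorem}

A function $f$ on $\R^2$ is called \emph{odd} if $f\circ R=-f$. Let $C_b^\infty$ denote the bounded smooth functions all of whose derivatives are bounded, and let $\cG$ consist of those $g\in C_b^\infty(\R)$ which vanish near zero. For $g\in\cG$ put
\[
f_g(y)=\operatorname{sign}(y_2)\,g(|y_2|)\quad(k=1),\qquad
f_g(y)=\sum_{l=1}^2g(y_1/a_l)\,\chi_l(y_2/y_1)\quad(k=2,3),
\]
where the last expression is zero for $y_1=0$. Here $\chi_l$ is smooth and compactly supported, satisfies $\chi_l(-s)=-\chi_l(s)$, and equals one at the slope of $w_l$ and zero at the slope of $w_{3-l}$. Then $f_g\in C_b^\infty(\R^2)$ is odd, vanishes near the origin, and satisfies
\begin{equation}\label{lift}
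f_g(xw_l)=g(x),\qquad f_g(xRw_l)=-g(x),\qquad l=1,\dots,k,
\end{equation}
for all $x$ if $k=2,3$ and for $x>0$ if $k=1$. So $f_g(Z_{ij})$ imitates the difference of the $g$-weighted jump counts of the two blocks, and under the null hypothesis its law is exactly symmetric.

\begin{remark}
The proof of the symmetry under $\nu_1=\nu_2$ covers two further situations without change. First, i.i.d.\ observation errors of any distribution, independent of $(b,\sigma,W,\mu)$, may be added if one increment is left out between consecutive blocks. Second, $b$ and $\sigma^2$ may be polynomials of degree less than $2p$ on blocks of length $2p+1$, if one takes $w_l=(1,(-1)^{l-1}\binom{2p}{l-1})$.
\end{remark}

\section{An exact multiplier bootstrap}\label{sec:boot}

We pair the first block with the last, the second with the last but one, and so on:
\[
Z_j=Z_{j,2N+1-j},\qquad j=1,\dots,N.
\]
A break then separates the two blocks of each pair in an initial part of this sequence. Given a \emph{dictionary} $f_1,f_2,\dots$ of measurable odd functions, define, with $0/0=0$,
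\begin{equation}\label{stat}
M_n=\sup_{m,q\in\mathbb N}\bigg\{\frac{\big(\sum_{j\le2^{1-q}N}f_m(Z_j)\big)^2}{2\sum_{j\le2^{1-q}N}f_m(Z_j)^2}-2\log(2mq)\bigg\}.
\end{equation}
The ratios are at most $N/2$, so the supremum is a finite maximum. A bootstrap version arises by multiplying each $f_m(Z_j)$ by $\xi_j$, where $\xi_1,\dots,\xi_N$ are independent uniform signs. From $B$ such versions $\hat M^{(1)},\dots,\hat M^{(B)}$ and an independent uniform variable $U$ on $[0,1]$ we form
\[
\hat p_n=\frac{\#\{r:\hat M^{(r)}>M_n\}+U\big(1+\#\{r:\hat M^{(r)}=M_n\}\big)}{B+1}.
\]

\begin{theorem}\label{thm:boot}
For any data, $\Prob(\hat M^{(r)}>x\mid X)\le2e^{-x}$. If Condition~\ref{cond} holds and $\nu_t$ is constant, then $\hat p_n$ is uniformly distributed on $[0,1]$ and $\Prob(M_n>x)\le2e^{-x}$, for all $n$, $\Delta$ and $B$.
\end{theorem}

The block structure need only hold approximately. Let $k=3$, and let $m_{j,l}$ and $v_{j,l}>0$ be the integrals of $b$ and $\sigma^2$ over the $l$-th interval of block $j$. Denote their block averages by $\bar m_j$ and $\bar v_j$, and put
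\[
\omega_j=\max_l\big\{|v_{j,l}/\bar v_j-1|+|m_{j,l}-\bar m_j|/\sqrt{\bar v_j}\big\}.
\]

\begin{proposition}\label{prop:rob}
Let $b,\sigma$ be deterministic and let $\nu_t$ be constant on each block. Put the three increments of each block into uniformly random order, independently across blocks. The law of the resulting data has total variation distance at most $C(\sum_j\omega_j^4)^{1/2}$ from the model in which $b$ and $\sigma^2$ are replaced by their block averages. The constant $C$ is universal.
\end{proposition}

Level and power thus carry over up to this error, uniformly in the L\'evy measures. Suppose, for example, that $b$ is bounded and that $\sigma^2$ is bounded away from zero and H\"older continuous of order $H$. Then the squared error is $O(n\Delta^{4H}+n\Delta^2)$, which vanishes on a bounded horizon if $H>1/4$.

\section{The testing procedures}\label{sec:test}

\subsection{Hypotheses}

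We consider the following hypotheses for the model \eqref{model}.
\begin{enumerate}
\item[$\mathbf H_0$:] There is a L\'evy measure $\nu$ with $\nu_t=\nu$ for all $t\in[0,T]$.
\item[$\mathbf H_1$:] We have $\nu_t=\nu_1$ for $t<\theta T$ and $\nu_t=\nu_2$ for $t\ge\theta T$.
\end{enumerate}
We write $\mathbf H_1(\nu_1,\nu_2)$ to specify the measures. In asymptotic statements $\Delta$, $\theta$ and the deterministic coefficients $b,\sigma$ may depend on $n$, and $\theta$ stays in a compact subset of $(0,1)$. The results are therefore uniform over the admitted coefficients, and they extend to independent random coefficients by conditioning. The letter $K$ denotes a finite constant which is not known to the statistician.

\subsection{The tests and their power}

Fix $\alpha\in(0,1)$ and $B\ge1/\alpha$. The \emph{reflection test} rejects $\mathbf H_0$ if $\hat p_n\le\alpha$. It is exact by Theorem~\ref{thm:boot}. Unless stated otherwise we use the following dictionary. The functions $f_1,f_3,f_5,\dots$ form a fixed enumeration of
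\begin{equation}\label{trig}
y\mapsto\cos\ip uy-\cos\ip{Ru}y,\qquad y\mapsto\sin\ip uy-\sin\ip{Ru}y,\qquad u\in\mathbb Q^2.
\end{equation}
Further, $f_{2l}(y)=f_{g_*}\big(y/(2^l\sqrt{\Delta\log n})\big)$, where $g_*\in\cG$ is non-decreasing, vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$.

\begin{theorem}\label{thm:long}
Assume Condition~\ref{cond}, $\Delta\le K$, $|b|\le K$ and $T^{-1}\int_0^T\sigma_t^2dt\le K$. Let $\nu_1\ne\nu_2$ be arbitrary L\'evy measures, with $\nu_1-\nu_2$ not symmetric if $k=1$. If $\delta_n\in(0,1]$ and $\delta_n\sqrt T\to\infty$, then the power of the reflection test under $\mathbf H_1(\nu_1,\nu_1+\delta_n(\nu_2-\nu_1))$ tends to one.
\end{theorem}

The choice $\delta_n=1$ gives consistency. The rate cannot be improved in general: if $\nu_2=(1+\gamma)\nu_1$ with a bounded $\gamma$ vanishing on $[-1,1]$, then the Hellinger distance between the laws of the entire paths with and without the break is $O(\delta_n\sqrt T)$.

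On a bounded horizon the information comes from the small jumps. The integral in the next result is the classical criterion for the singularity of continuously observed processes with independent increments \citep{Sko,New}.

\begin{theorem}\label{thm:fixed}
Let $T=1$, $n\to\infty$, $|b|\le K$ and $|\sigma|\le K$. Assume Condition~\ref{cond} and, if $k=1$, that all jumps are positive.
\begin{enumerate}
\item[(a)] If $\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2=\infty$, there is a dictionary, depending only on $k$, $\nu_1$ and $\nu_2$, for which the power of the reflection test under $\mathbf H_1(\nu_1,\nu_2)$ tends to one at every level $\alpha$. If the integral is finite and $\sigma\ge1/K$, there is a $c>0$ such that every level $\alpha$ test has power at most $1-c+\alpha$, even if it uses the entire path.
\item[(b)] Let $\beta\in(0,2)$, $\nu(\{|x|>z\})\le Kz^{-\beta}$ for $z\le1$, and $\liminf_{z\downarrow0}z^\beta\nu((z,\infty))>0$. Let $\gamma$ be measurable with $|\gamma|\le1$ and a non-zero limit $\gamma(0+)$, and consider $\mathbf H_1(\nu,(1+\delta_n\gamma)\nu)$ with $\delta_n\in(0,1]$. If
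\[
\delta_n\,(n/\log n)^{\beta/4}\to\infty,
\]
then the power of the reflection test tends to one. If this quantity tends to zero and $b\equiv0$, $\sigma\equiv1$, then every level $\alpha$ test has power at most $\alpha+o(1)$.
\end{enumerate}
\end{theorem}

The test in (b) is the one of Theorem~\ref{thm:long}. It uses neither $\beta$ nor a bound on the volatility. We make no claim about the optimal constant in this rate.

Using every block in only one pair wastes information unless $\theta=1/2$. Using all pairs avoids the loss, but the bootstrap is then no longer exact. The following theorem restores exactness by other means. Let
\[
h(t,x)=\sum_{p=1}^Pc_p(t)g_p(x),
\]
where $g_p\in\cG$ and the $c_p:[0,1]\to\R^d$ are Riemann integrable with integral zero. An observer of all jumps could compute $T^{-1/2}\int h(t/T,x)\,\mu(dt,dx)$. Weights $1_{\{t\le\theta\}}-\theta$ give the usual CUSUM statistics. This observer would apply a test $\Psi(s,V)$ to the value $s$ of the statistic and its covariance matrix $V$. We assume that $\Psi$ is a Borel function with values in $[0,1]$ and that, for every positive definite $V$, it satisfies $\int\Psi(s,V)\,\Nor(0,V)(ds)=\alpha$ and is continuous at $(s,V)$ for almost every $s$.

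\begin{theorem}\label{thm:eff}
Let $\Delta\to0$ and $T\to\infty$. There are tests $\varphi_n$, depending only on $h$, $\Psi$, $k$ and the sampling scheme, with the following properties.
\begin{enumerate}
\item[(a)] Under $\mathbf H_0$ and Condition~\ref{cond}, $\E\varphi_n=\alpha$ for every $n$.
\item[(b)] Let $\nu_t=\{1+T^{-1/2}\gamma(t/T,\cdot)\}\nu$ with a bounded measurable $\gamma$ and a L\'evy measure $\nu$, which is concentrated on $(0,\infty)$ if $k=1$. Let $|b|,|\sigma|\le K$, and assume either Condition~\ref{cond} or $n\Delta^3\to0$. Put
\[
s_0=\int_0^1\!\!\int h\gamma\,d\nu\,dt,\qquad V_0=\int_0^1\!\!\int hh^\top d\nu\,dt.
\]
If $V_0$ is positive definite, then $\E\varphi_n\to\int\Psi(s,V_0)\,\Nor(s_0,V_0)(ds)$.
\end{enumerate}
\end{theorem}

The limit is the asymptotic power obtained by the observer of all jumps. The tests $\varphi_n$ are randomized, but if $\Psi$ is an indicator then $\varphi_n(1-\varphi_n)\to0$ in probability. The case $\gamma=0$, $n\Delta^3\to0$ shows that they also keep their asymptotic level under the assumptions of \citet{BHVD}, provided $V_0$ is positive definite.

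\begin{remark}
Let $\gamma\in L^2(dt\otimes\nu)$ and $\bar\gamma=\int_0^1\gamma(t,\cdot)\,dt$. By local asymptotic normality for Poisson processes \citep{Kut}, the Neyman--Pearson test of the constant measure $(1+T^{-1/2}\bar\gamma)\nu$ against $\nu_t$, based on $\mu$, has limiting power $1-\Phi(z_{1-\alpha}-\|\gamma-\bar\gamma\|_2)$. Here $\Phi$ is the standard normal distribution function and $z_{1-\alpha}$ its quantile. Take $d=1$, $\Psi=1\{s>z_{1-\alpha}\sqrt V\}$, and let $h$ approach $\gamma-\bar\gamma$ in $L^2$. A diagonal sequence of the exact tests of Theorem~\ref{thm:eff} then attains this power envelope.
\end{remark}

\subsection{Locating the change point}

Group the blocks into cells of $\lceil1/\Delta\rceil$ consecutive blocks, the last cell possibly being shorter. For a run $I$ of $|I|$ consecutive blocks, pair its blocks from both ends as before. Let $M^I$ be the statistic \eqref{stat} for these pairs, with the sums taken over $j\le\min(2^q\lceil1/\Delta\rceil,|I|/2)$. Let $\hat C\subset[0,T]$ be the union of those cells for which $M^I\le\log(4/\alpha)$ holds both for the run of all earlier blocks and for the run of all later blocks.

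\begin{proposition}\label{prop:loc}
Under $\mathbf H_1$ and Condition~\ref{cond}, $\Prob(\theta T\in\hat C)\ge1-\alpha$ for all $n$ and $\Delta$. If the assumptions of Theorem~\ref{thm:long} hold with $\delta_n=1$ and $|\sigma|\le K$, then $\sup_{t\in\hat C}|t-\theta T|=O_\Prob(1)$, where $\sup\emptyset=0$.
\end{proposition}

\section{Limits of exact testing}\label{sec:no}

The next theorem shows that the restrictions in Condition~\ref{cond} cannot be dropped, even if the coefficients are known to lie in a small range.

\begin{theorem}\label{thm:no}
Consider coefficients with $|b|\le1$ and $1\le\sigma\le2$ from one of the following classes.
\begin{enumerate}
\item[(a)] $b$ and $\sigma$ are deterministic and constant on blocks of length $k\in\{1,2\}$.
\item[(b)] $b$ is constant, and $\sigma$ is deterministic and constant on blocks of length one.
\item[(c)] $b$ is constant, and $\sigma$ is constant on blocks of any given length, its value being a measurable function of the increments in the earlier blocks.
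\end{enumerate}
Let $\varphi$ satisfy $\E\varphi=\alpha$ under $\mathbf H_0$ for all L\'evy measures and all coefficients in the class. Then $\E\varphi=\alpha$ under $\mathbf H_1(\nu_1,\nu_2)$ for all coefficients in the class and every break at a block boundary. This holds for all $\nu_1,\nu_2$ in cases (a) and (c), and whenever $\nu_1-\nu_2$ is symmetric in case (b).
\end{theorem}

Theorems~\ref{thm:boot}, \ref{thm:long} and \ref{thm:no} together give the table in the Introduction. For blocks longer than three, one keeps the first three increments of each block.

\section{Appendix}\label{sec:app}

Except in the proof of Theorem~\ref{thm:no}(c), we condition on $(b,\sigma)$, so that the increments are independent. Positive constants $c,C$ may change from line to line and do not depend on $n$. Two auxiliary lemmas are given in Section~\ref{sec:aux}.

\subsection{Proof of Theorem~\ref{thm:sym}}

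Write $Y_j=\Gamma_j+J_j$ for the Gaussian part, including the drift, and the jump part. The second coordinate of $\Gamma_i+R\Gamma_j$ has mean $\sum_le_l(m_{i,l}-m_{j,l})$. Its covariance with the first coordinate is $\sum_la_le_l(v_{i,l}-v_{j,l})$. Both vanish under Condition~\ref{cond}. For $k=3$ this is because second differences annihilate affine sequences. Hence the characteristic function $G$ of $\Gamma_i+R\Gamma_j$ satisfies $G(u)=G(Ru)$.

If $\nu_1=\nu_2$, then $J_i$ and $J_j$ are i.i.d., so $J_i+RJ_j$ has the same law as $J_j+RJ_i=R(J_i+RJ_j)$. This proves the symmetry.

In general, let $\psi_r(s)=\int(e^{\mathrm isx}-1-\mathrm isx1_{\{|x|\le1\}})\nu_r(dx)$ and $\psi=\psi_1-\psi_2$. Then $Z_{ij}$ has the characteristic function $G(u)P(u)$, where
\[
P(u)=\exp\Big(\Delta\sum_l\{\psi_1(\ip u{w_l})+\psi_2(\ip u{Rw_l})\}\Big).
\]
Consequently
\begin{equation}\label{cf}
\E e^{\mathrm i\ip u{Z_{ij}}}-\E e^{\mathrm i\ip{Ru}{Z_{ij}}}=G(u)P(Ru)\big(e^{\Delta D(u)}-1\big),
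\end{equation}
with $D(u)=\sum_l\{\psi(\ip u{w_l})-\psi(\ip u{Rw_l})\}$. As $D$ is continuous and $D(0)=0$, the symmetry holds if and only if $D\equiv0$.

For $k=1$ we have $D(u)=\psi(u_2)-\psi(-u_2)$. By uniqueness of the L\'evy--Khintchine representation, this vanishes identically if and only if $\nu_1-\nu_2$ is symmetric.

For $k=2,3$, suppose merely that $D$ vanishes on a strip $\{|u_1|<\eps\}$. No two of $w_1,w_2,Rw_1,Rw_2$ are parallel. Differentiate $D$, in the sense of distributions, in three directions orthogonal to $w_2$, $Rw_1$ and $Rw_2$ respectively. What remains is a non-zero multiple of $\psi'''(\ip u{w_1})$. Since $u\mapsto\ip u{w_1}$ maps the strip onto $\R$, the function $\psi$ is a polynomial of degree at most two. Uniqueness of the L\'evy--Khintchine representation gives $\nu_1=\nu_2$. \qed

\medskip
We record what the argument shows for all three values of $k$:
\begin{equation}\label{strip}
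\text{if }D\not\equiv0,\text{ then }D\text{ does not vanish identically on any strip }\{|u_1|<\eps\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:boot}}

Given the data, Hoeffding's inequality shows that the bootstrapped term with index $(m,q)$ exceeds $x$ with probability at most $2e^{-x}(2mq)^{-2}$. Since $\sum_{m,q}(2mq)^{-2}<1$, the first claim follows.

Under the null hypothesis the $Z_j$ are independent and each has an $R$-invariant law. Their joint law is thus invariant under the group of order $2^N$ which reflects any subset of them. As the $f_m$ are odd, $\hat M^{(r)}$ is the statistic $M_n$ evaluated after a uniformly chosen element of this group has been applied. Hence $M_n,\hat M^{(1)},\dots,\hat M^{(B)}$ are exchangeable. This gives the tail bound for $M_n$ and the uniformity of its randomized rank $\hat p_n$. \qed

\subsection{Proof of Proposition~\ref{prop:rob}}

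We may assume that $\omega_j\le1/2$ for all $j$. The jump parts of the increments in a block are i.i.d., so it suffices to compare the Gaussian parts. Fix a block. Let $\bar p$ be the density of $\Nor(\bar m_j,\bar v_j)$, and write the density of $\Nor(m_{j,l},v_{j,l})$ as $(1+h_l)\bar p$.

On the range considered, the density ratio is a twice continuously differentiable $L^2(\bar p)$-valued function of the standardized mean and variance. The three parameter deviations sum to zero, so $\|h_l\|\le C\omega_j$ and $\|h_1+h_2+h_3\|\le C\omega_j^2$. The density ratio of the permuted block is
\[
\frac16\sum_\pi\prod_{l=1}^3\{1+h_{\pi(l)}(x_l)\}=1+\frac13\sum_{l=1}^3(h_1+h_2+h_3)(x_l)+\text{remainder}.
\]
The remainder consists of products of at least two factors $h$ in distinct variables and has norm $O(\omega_j^2)$. The $\chi^2$-divergence, and hence the Kullback--Leibler divergence, is therefore at most $C\omega_j^4$. Sum over the blocks and apply Pinsker's inequality. \qed

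\subsection{Proof of Theorem~\ref{thm:long}}

Fix $q$ with $2^{-q}\le\min(\theta,1-\theta)$ for all $n$, and put $N'=\lfloor2^{1-q}N\rfloor$. For $j\le N'$ the two blocks of $Z_j$ lie on opposite sides of the break, and $N'\Delta\ge cT$ for large $n$.

Let $D$ belong to the fixed pair $(\nu_1,\nu_2)$. By \eqref{strip}, continuity and $D(0)=0$, there is a $u\in\mathbb Q^2$ with $6K^2|u_1|<1$ and $0<|D(u)|<1/K$. Under the present alternative, \eqref{cf} holds with $\delta_nD$ in place of $D$. The factor $P(Ru)$ does not depend on $j$ and is bounded away from zero. Moreover, $|e^{\Delta\delta_nD(u)}-1|\ge\Delta\delta_n|D(u)|/4$.

The Gaussian factor of the $j$-th pair is $G_j(u)=\exp(\mathrm iu_1\lambda_j-s_j/2)$ with $|\lambda_j|\le6K^2$ and $\sum_js_j\le C\int_0^T\sigma_t^2dt\le CT$. Jensen's inequality yields
\[
\operatorname{Re}\sum_{j\le N'}G_j(u)\ge\cos(1)\,N'e^{-CT/N'}\ge cN'.
\]
For each large $n$, one of the two functions $f$ in \eqref{trig} with this $u$ therefore satisfies
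\begin{equation}\label{signal}
\Big|\sum_{j\le N'}\E f(Z_j)\Big|\ge c\,\delta_nN'\Delta,\qquad
\sum_{j\le N'}\E f(Z_j)^2\le C\sum_{j\le N'}\E(1\wedge|Z_j|^2)\le CN'\Delta.
\end{equation}
The last step uses $\E(1\wedge X_{j,l}^2)\le C(m_{j,l}^2+v_{j,l}+\Delta)$. Lemma~\ref{lem:snr} applies with $\Lambda\ge c\delta_n^2T\to\infty$. Both functions have fixed indices in the dictionary, so $M_n\to\infty$ in probability. The bootstrap statistics are bounded above in probability by Theorem~\ref{thm:boot}. Thus $\hat p_n\le1/(B+1)<\alpha$ with probability tending to one. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Choose $q$ and $N'$ as in the previous proof. For the statements on the reflection test it again suffices to show that $M_n\to\infty$ in probability.

\smallskip\noindent\textit{Proof of (a).}
Put $\bar\nu=\nu_1+\nu_2$. Since $C_c^\infty(\R\setminus\{0\})$ is dense in $L^2(\bar\nu)$,
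\[
\sup_{g\in\cG}\frac{\{\nu_1(g)-\nu_2(g)\}^2}{\bar\nu(g^2)}
=\int\Big(\frac{d\nu_1}{d\bar\nu}-\frac{d\nu_2}{d\bar\nu}\Big)^2d\bar\nu
\ge\int(\sqrt{d\nu_1}-\sqrt{d\nu_2})^2.
\]
If the right-hand side is infinite, choose $g_m$ for which the ratio is at least $m$, and set $f_m=f_{g_m}$. By Lemma~\ref{lem:gen}(c), the quantity $\Lambda$ of Lemma~\ref{lem:snr} for $f_m(Z_1),\dots,f_m(Z_{N'})$ is at least $cm$ for large $n$, with $c$ independent of $m$. Hence
\[
\liminf_{n\to\infty}\Prob\big(M_n\ge\sqrt{cm}/8-2\log(2mq)\big)\ge1-4/(cm)-1/\sqrt{cm}.
\]
Now let $m\to\infty$.

Suppose next that the integral has a finite value $H^2$, and compare the alternative with the null model $(b,\sigma,\nu_1)$. The two laws of $\mu$ have Hellinger affinity $\exp\{-(1-\theta)H^2/2\}$. By the Cauchy--Schwarz inequality, $\int_{|x|\le1}|x|\,|\nu_1-\nu_2|(dx)<\infty$. We may therefore compensate the small jumps with $\nu_1$ in both models, at the price of a bounded change of the drift. Since $\sigma\ge1/K$, the Cameron--Martin formula bounds the affinity of the two Gaussian parts away from zero. In both models $X$ is the same function of the Gaussian part and $\mu$, which are independent. The total variation distance between the laws of $X$ is thus at most $1-c$.

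\smallskip\noindent\textit{Proof of (b), power of the test.}
Let $z=2^l\sqrt{\Delta\log n}$ and $f=f_{2l}$, where $l$ is fixed below. The tail assumption gives $\int(1\wedge x^2/z^2)\,\nu(dx)\le Cz^{-\beta}$. We also have $\int_{z<|x|\le1}|x|\,\nu(dx)\le C/z$.

For $j\le N'$ let $Z^s$ be the interpolation of Lemma~\ref{lem:gen}(b) for $Z_j$. Each of its increments is a sum of four terms:
\begin{itemize}
\item a constant of order $\Delta/z=o(z)$;
\item a centred Gaussian variable with variance at most $K^2\Delta$;
\item the compensated jumps of size at most $z$, with variance at most $C\Delta z^{2-\beta}$;
\item the larger jumps, which are present with probability at most $C\Delta z^{-\beta}$.
\end{itemize}
For a sufficiently large $l$, the Gaussian tail bound and Chebyshev's inequality give
\begin{equation}\label{tail}
\Prob(|Z^s|\ge z)\le C\Delta z^{-\beta},\qquad \E(1\wedge|Z^s|/z)\to0,
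\end{equation}
uniformly in $s$ and $j$.

Let $\cL$ be the operator $\cA^1-\cA^0$ with the truncation at $1$ replaced by a truncation at $z$. Then $|\cL f|+z|\nabla\cL f|\le C\Delta\delta_nz^{-\beta}$. As $f$ vanishes on $\{|y|<z\}$, we also have
\[
|(\cA^1-\cA^0-\cL)f(y)|\le C\Delta\delta_nz^{-2}1_{\{|y|\ge z\}}.
\]
Lemma~\ref{lem:gen}(b), \eqref{lift}, \eqref{tail} and $\Delta/z^2\to0$ now yield
\[
\E f(Z_j)=\cL f(0)+o(\Delta\delta_nz^{-\beta})
=-k\Delta\delta_n\int g_*(x/z)\gamma(x)\,\nu(dx)+o(\Delta\delta_nz^{-\beta}).
\]
On some interval $(0,\eps)$ the function $\gamma$ has constant sign and is bounded away from zero, while $[\eps,\infty)$ contributes $O(1)$ to the integral. The integral therefore has modulus at least $cz^{-\beta}$. By \eqref{tail}, $\E f(Z_j)^2\le C\Delta z^{-\beta}$. Lemma~\ref{lem:snr} applies with $\Lambda\ge c\delta_n^2z^{-\beta}\to\infty$, and the index $2l$ is fixed.

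\smallskip\noindent\textit{Proof of (b), lower bound.}
Now let $z^2=c_0\Delta\log n$ with $0<c_0<1-\beta/2$, and put $\eta=\delta_n\gamma\nu$. We reveal all jumps with $|x|>z$. The squared Hellinger distance between their laws under the two hypotheses is at most $C\delta_n^2z^{-\beta}$.

Let $p_s$ be the density of the remaining part of an increment under the L\'evy measure $\nu+s\eta$, $0\le s\le1$. It has the form $\phi*Q_s$, where $\phi$ is the $\Nor(0,\Delta)$ density and $Q_s$ is a probability measure. Differentiating the characteristic function gives $\partial_sp_s=\Delta(\ell\phi)*Q_s$ with
\[
\ell(y)=\int_{|x|\le z}\Big(e^{xy/\Delta-x^2/(2\Delta)}-1-\frac{xy}\Delta\Big)\eta(dx)-\frac{\lambda y}{\Delta},
\qquad\lambda=\int_{z<|x|\le1}x\,\eta(dx).
\]
Integration by parts shows that $|\lambda|\le C\delta_nz^{-\beta/2}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\int\frac{(\partial_sp_s)^2}{p_s}\le\Delta^2\!\int\ell^2\phi
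&=\Delta^2\iint_{|x|,|x'|\le z}\Big(e^{xx'/\Delta}-1-\frac{xx'}\Delta\Big)\eta(dx)\eta(dx')+\Delta\lambda^2\\
&\le C\delta_n^2\big(n^{c_0}z^{4-2\beta}+\Delta z^{-\beta}\big).
\end{align*}
This also bounds $\int(\sqrt{p_s}-\sqrt{p_0})^2$ for every $s\le1$. Since $n^{1+c_0}z^{4-\beta}\to0$, summation over the increments gives a total squared Hellinger distance of order $\delta_n^2z^{-\beta}$, which tends to zero. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

\noindent\textit{Step 1: statistics with expectation exactly $\alpha$.}
Let $L=2N$ and $c_{p,i}=c_p(i/L)$. Put $\tau_{ii}=0$ and
\[
\tau_{ij}=\frac1{L\sqrt T}\sum_p(c_{p,i}-c_{p,j})f_{g_p}(Z_{ij})\in\R^d\qquad(i\ne j).
\]
Since $Z_{ji}=RZ_{ij}$, we have $\tau_{ji}=\tau_{ij}$. Define
\[
S=\sum_{i<j}\tau_{ij},\qquad\rho_i=\sum_j\tau_{ij},\qquad
V=\sum_i\rho_i\rho_i^\top,\qquad Q=T^{-1/2}\sum_{i<j}|\tau_{ij}|.
\]
Let $S^{ij},V^{ij},Q^{ij}$ be the same quantities after every $\tau$ involving block $i$ or block $j$ has been set to zero. Let $F(s,V,Q)$ be an $\R^d$-valued function in $C_b^\infty$ which vanishes for $Q\ge Q_0$, for some $Q_0$. We set
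\begin{equation}\label{phi}
\varphi^F=\alpha+\sum_{i<j}\ip{\tau_{ij}}{F(S^{ij},V^{ij},Q^{ij})}.
\end{equation}
The two factors in each summand are independent. Under $\mathbf H_0$ and Condition~\ref{cond}, Theorem~\ref{thm:sym} gives $\E\tau_{ij}=0$. Hence $\E\varphi^F=\alpha$.

\smallskip\noindent\textit{Step 2: an expansion valid for all data.}
We always have $|\tau_{ij}|\le C/(L\sqrt T)$ and $\sum_j|\tau_{ij}|\le C/\sqrt T$. Deleting two blocks removes two of the vectors $\rho$ and changes each of the others by at most $C/(L\sqrt T)$. Therefore
\[
S-S^{ij}=\rho_i+\rho_j-\tau_{ij},\qquad|V-V^{ij}|+|Q-Q^{ij}|\le C/T.
\]
Writing $F'$ for the Jacobian with respect to $s$, Taylor's formula gives
\[
F(S^{ij},V^{ij},Q^{ij})=F-F'(\rho_i+\rho_j-\tau_{ij})+O(1/T),
\]
where $F$ and $F'$ on the right are evaluated at $(S,V,Q)$. Moreover,
\[
\sum_{i<j}\ip{\tau_{ij}}{F'(\rho_i+\rho_j)}=\sum_i\ip{\rho_i}{F'\rho_i}=\operatorname{tr}(VF').
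\]
If $Q\le Q_0+1$, then $\sum_{i<j}|\tau_{ij}|\le C\sqrt T$ and $\sum_{i<j}|\tau_{ij}|^2\le C/L$. It follows that
\begin{equation}\label{stein}
\big|\varphi^F-\alpha-\ip SF+\operatorname{tr}(VF')\big|\le C_F\,(T^{-1/2}+L^{-1}).
\end{equation}
If $Q>Q_0+1$ and $T$ is large, then all terms involving $F$ vanish. So for large $n$ the bound \eqref{stein} holds for every data set.

\smallskip\noindent\textit{Step 3: choice of $F$.}
For $r\ge2$ let $\kappa_r(V,Q)$ be smooth with values in $[0,1]$ and compact support in $\{V\text{ positive definite}\}\times\R$. We require that on every compact subset $\kappa_r=1$ for large $r$. Put $\alpha_r=\min(\alpha,1-\alpha)/(2r)$.

Let $\Psi_r$ be the convolution of $\Psi$, extended by zero, with a smooth probability density in $(s,V)$ supported in a ball of radius at most $1/r$. Let $\bar\Psi_r(V)=\int\Psi_r(s,V)\,\Nor(0,V)(ds)$. Non-degenerate normal laws are continuous in total variation with respect to their parameters. We can thus take the radius so small that $|\bar\Psi_r-\alpha|\le\alpha_r$ on the support of $\kappa_r$.

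With a standard normal vector $\Xi$, define
\[
F_r(s,V,Q)=(1-1/r)\,\kappa_r(V,Q)\int_0^1\E\,\nabla_s\Psi_r\big(ts+\sqrt{1-t^2}\,V^{1/2}\Xi,V\big)\,dt.
\]
This function is admissible in Step 1. Differentiate $t\mapsto\E\Psi_r(ts+\sqrt{1-t^2}\,V^{1/2}\Xi,V)$, use Gaussian integration by parts, and integrate over $[0,1]$. The result is Stein's equation
\begin{equation}\label{target}
\alpha+\ip s{F_r}-\operatorname{tr}(VF_r')=\alpha+(1-1/r)\,\kappa_r\,(\Psi_r-\bar\Psi_r).
\end{equation}
The right-hand side lies in $[\alpha_r,1-\alpha_r]$.

Choose $r=r_n\to\infty$ so slowly that, for all large $n$, the bound \eqref{stein} for $F_{r_n}$ is valid and at most $\alpha_{r_n}$. For these $n$ let $\varphi_n$ be \eqref{phi} with $F=F_{r_n}$, and otherwise let $\varphi_n=\alpha$. Then $\varphi_n$ takes values in $[0,1]$, and Step 1 proves (a).

By \eqref{stein}, \eqref{target} and the extended continuous mapping theorem, part (b) follows once we have shown that
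\begin{equation}\label{clt}
S\rightsquigarrow\Nor(s_0,V_0),\qquad V\to V_0\text{ in probability},\qquad Q=O_\Prob(1).
\end{equation}

\smallskip\noindent\textit{Step 4: proof of \eqref{clt}.}
Recall that $T=kL\Delta$. Since $\E|f_{g_p}(Z_{ij})|\le C\,\E(1\wedge|Z_{ij}|^2)\le C\Delta$, we have $\E Q\le C$.

Let $\zeta_{p,i}$ and $\eps_{p,ij}$ be the variables of Lemma~\ref{lem:gen}(c) for $g=g_p$. Put $\bar c_p=L^{-1}\sum_ic_{p,i}$, which tends to zero, and $H_i=\sum_p(c_{p,i}-\bar c_p)\zeta_{p,i}$. Then
\[
S=T^{-1/2}\sum_iH_i+S',\qquad
S'=\frac1{L\sqrt T}\sum_{i<j}\sum_p(c_{p,i}-c_{p,j})\eps_{p,ij}.
\]
The first term is a Poisson integral whose integrand is $O(T^{-1/2})$. Its mean tends to $s_0$, its covariance tends to $V_0$, and its higher cumulants tend to zero. It therefore converges in law to $\Nor(s_0,V_0)$.

Summands of $S'$ with disjoint index pairs are independent, and $\E\eps_{p,ij}^2\le C\Delta^2$. Hence $\E|S'-\E S'|^2\le CL^3\Delta^2/(L^2T)\le C\Delta$.

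It remains to bound $\E S'$. Lemma~\ref{lem:gen}(c) gives $\E\eps_{p,ij}=O(\Delta^2)$, so $\E S'=O(\Delta\sqrt T)$. This tends to zero if $n\Delta^3\to0$. Under Condition~\ref{cond} we use Lemma~\ref{lem:gen}(b) instead. The function $(\cA^1-\cA^0)f_{g_p}$ and its first two derivatives are $O(\Delta/\sqrt T)$, and its value at zero is $\E(\zeta_{p,i}-\zeta_{p,j})$ by \eqref{lift}. Lemma~\ref{lem:gen}(a), applied to $Z^s$, then gives $\E\eps_{p,ij}=O(\Delta^2/\sqrt T)$. Thus $\E S'=O(\Delta)$. In either case $S'\to0$ in probability.

Finally, $\sqrt T\rho_i=H_i+H_i'$ with
\[
H_i'=\frac1L\sum_{j\ne i}\sum_p(c_{p,i}-c_{p,j})(\eps_{p,ij}-\zeta_{p,j}),\qquad
\E|H_i'|^2\le C(\Delta^2+\Delta/L).
\]
Therefore $T^{-1}\sum_i|H_i'|^2\to0$ in mean. The matrix $T^{-1}\sum_iH_iH_i^\top$ has a mean tending to $V_0$, and its entries have variance $O(1/T)$. The Cauchy--Schwarz inequality now gives $V\to V_0$. \qed

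\subsection{Proof of Proposition~\ref{prop:loc}}

For a cell containing $\theta T$, the L\'evy measure is constant on each of the two runs. By the proof of Theorem~\ref{thm:boot}, each of the two statistics exceeds $\log(4/\alpha)$ with probability at most $\alpha/2$. This proves the coverage.

Now consider a cell which is separated from the break by $d$ complete cells, and let $I$ be its run containing the break. For large $d$, this run has at least $cd\lceil1/\Delta\rceil$ complete blocks on either side of the break, because $\theta$ is bounded away from $0$ and $1$. Choose $q$ with $cd/2<2^q\le cd$. The first $2^q\lceil1/\Delta\rceil$ pairs of $I$ are separated by the break.

As $\sigma$ is bounded, the derivation of \eqref{signal} applies to these pairs. One of two fixed functions $f_m$ from \eqref{trig} thus satisfies $|\sum\E f_m|\ge cd$ and $\sum\E f_m^2\le Cd$. Since $|f_m|\le2$, Bernstein's inequality applied to $\sum f_m$ and $\sum f_m^2$ gives
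\[
\Prob\big(M^I\ge cd-2\log(2mq)\big)\ge1-3e^{-cd}.
\]
There are at most two cells for each $d$. For large $d_0$, the probability that $\hat C$ contains a cell with $d\ge d_0$ is therefore at most $6\sum_{d\ge d_0}e^{-cd}$. The cells have bounded length, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:no}}

The natural statistic of an exponential family is complete if the parameter set has an interior point \citep[Theorem~4.3.1]{LR}. Note also that, since $\sigma\ge1$, the increments have a joint Lebesgue density in all models considered.

\smallskip\noindent\textit{Proof of (a).}
Take $\nu=0$. For $k=1$ the Gaussian location family is complete, so $\varphi=\alpha$ almost everywhere. For $k=2$ the block sums and block sums of squares form a complete statistic, and they determine each block up to order. The average of $\varphi$ over all permutations within blocks therefore equals $\alpha$ almost everywhere. The law under the alternative is invariant under these permutations, and so $\E\varphi=\alpha$.

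\smallskip\noindent\textit{Proof of (b).}
Let $\nu=\nu_1\wedge\nu_2$, and let $J$ be the vector of increments of the process with drift $b$, L\'evy measure $\nu$ and no Brownian part. The function $\tilde\varphi(y)=\E\varphi(J+y)$ has expectation $\alpha$ under $\bigotimes_i\Nor(0,v_i)$ for all $v_i\in[\Delta,4\Delta]$. The statistic $(y_1^2,\dots,y_n^2)$ is complete for this family. Hence the average of $\tilde\varphi$ over all sign changes equals $\alpha$ almost everywhere.

The measures $\nu_1-\nu$ and $\nu_2-\nu$ are the positive and negative parts of $\nu_1-\nu_2$ and are therefore symmetric. Under the alternative the increments thus have the form $J+Y$, where $Y$ is independent of $J$ and has independent, symmetric and absolutely continuous coordinates. It follows that $\E\varphi=\E\tilde\varphi(Y)=\alpha$.

\smallskip\noindent\textit{Proof of (c).}
Fix $b$, and let $x$ denote the increments in all blocks but the last. Let $F(x,v,\nu)$ be the expectation of $\varphi(x,\cdot)$ when the last block has $\sigma^2=v$ and L\'evy measure $\nu$. This is a real analytic function of $v>0$.

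Consider the null model with L\'evy measure $\nu$ and $\sigma=1$ before the last block, in which $x$ has a positive density. On the last block take $\sigma^2=v\in[1,4]$ if $x$ belongs to a given Borel set, and $\sigma^2=1$ otherwise. Exactness for all Borel sets gives $F(\cdot,v,\nu)=F(\cdot,1,\nu)$ almost everywhere. Using rational $v$ and analyticity, we see that $F(x,\cdot,\nu)$ is constant on $(0,\infty)$ for almost every $x$.

As $v\to\infty$, the total variation distance between $\Nor(0,v\Delta I)$ and its convolution with a fixed law tends to zero. Hence $F(x,v,\nu)-F(x,v,0)\to0$. For each $\nu$ we conclude that
\[
F(x,v,\nu)=F(x,1,0)=:\varphi'(x)\qquad\text{for almost every }x\text{ and all }v>0.
\]
Thus $\E\varphi=\E\varphi'$ for every volatility in the class and every $\nu_t$ which is constant on blocks. In particular $\varphi'$ is exact, for this $b$, with one block less. Induction on the number of blocks completes the proof. \qed

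\subsection{Additional auxiliary results}\label{sec:aux}

\begin{lemma}\label{lem:snr}
Let $\vartheta_1,\dots,\vartheta_r$ be independent and square integrable, and assume that $\Lambda=(\sum\E\vartheta_j)^2/\sum\E\vartheta_j^2$ is positive. Then $(\sum\vartheta_j)^2/(2\sum\vartheta_j^2)\ge\sqrt\Lambda/8$ with probability at least $1-4/\Lambda-1/\sqrt\Lambda$.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, $|\sum\vartheta_j|\ge|\sum\E\vartheta_j|/2$ outside an event of probability at most $4/\Lambda$. By Markov's inequality, $\sum\vartheta_j^2\le\sqrt\Lambda\sum\E\vartheta_j^2$ outside an event of probability at most $1/\sqrt\Lambda$.
\end{proof}

Fix $i\ne j$. The vector $Z=Z_{ij}$ is infinitely divisible. It has the law at time one of the L\'evy process with generator
\[
\cA f=\sum_{(I,w)}\int_I\Big[b_t\partial_wf+\frac{\sigma_t^2}2\partial_w^2f
+\int\big\{f(\cdot+xw)-f-x1_{\{|x|\le1\}}\partial_wf\big\}\nu_t(dx)\Big]dt.
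\]
The sum runs over the $2k$ sampling intervals $I$ of the two blocks, with $w=w_l$ for the $l$-th interval of block $i$ and $w=Rw_l$ for that of block $j$. Let $\|f\|_r$ be the largest supremum norm of the derivatives of $f$ of orders $0,\dots,r$, and let $\nu^i$ be the integral of $\nu_t$ over block $i$.

\begin{lemma}\label{lem:gen}
Let $|b_t|$, $|\sigma_t|$ and $\int(1\wedge x^2)\nu_t(dx)$ be uniformly bounded, and let $f\in C_b^\infty(\R^2)$.
\begin{enumerate}
\item[(a)] We have $\sup_y|\E f(y+Z)-f(y)|\le C\Delta\|f\|_2$ and $|\E f(Z)-f(0)-\cA f(0)|\le C\Delta^2\|f\|_4$.
\item[(b)] Assume Condition~\ref{cond}. Given a L\'evy measure $\nu$, let $Z^s$ and $\cA^s$ be defined with $(1-s)\nu+s\nu_t$ in place of $\nu_t$. If $f$ is odd, then
\[
\E f(Z)=\int_0^1\E\big[(\cA^1-\cA^0)f(Z^s)\big]\,ds.
\]
\item[(c)] Let $g\in\cG$, and let the jumps be positive if $k=1$. Let $\zeta_i$ be the sum of $g$ over the jumps in block $i$, and put $\eps_{ij}=f_g(Z)-\zeta_i+\zeta_j$. Uniformly in $i$ and $j$,
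\begin{gather*}
\E f_g(Z)=\nu^i(g)-\nu^j(g)+O(\Delta^2),\qquad
\E f_g(Z)^2=\nu^i(g^2)+\nu^j(g^2)+O(\Delta^2),\\
\E\eps_{ij}=O(\Delta^2),\qquad\E\eps_{ij}^2=O(\Delta^2).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\|\cA f\|_r\le C\Delta\|f\|_{r+2}$. Apply Dynkin's formula once for the first bound and twice for the second.

(b) This is the usual interpolation between infinitely divisible laws; compare \citet{HPS}. Let $A$ and $A'$ be independent L\'evy processes with generators $\cA^0$ and $\cA^1$. Then $Z^s$ has the law of $A_{1-s}+A_s'$, so the integrand is the derivative of $s\mapsto\E f(Z^s)$. Moreover, $\E f(Z^0)=0$ by Theorem~\ref{thm:sym}.

(c) The first two expansions follow from (a) and \eqref{lift}, because $f_g$ vanishes near zero. The third follows from $\E\zeta_i=\nu^i(g)$. Let $I_l$ be the $l$-th interval of block $i$. Mecke's formula for Poisson measures, (a) and \eqref{lift} give
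\[
\E[f_g(Z)\zeta_i]=\sum_l\int_{I_l}\int g(x)\,\E f_g(Z+xw_l)\,\nu_t(dx)\,dt=\nu^i(g^2)+O(\Delta^2).
\]
In the same way $\E[f_g(Z)\zeta_j]=-\nu^j(g^2)+O(\Delta^2)$. Finally, $\E(\zeta_i-\zeta_j)^2=\nu^i(g^2)+\nu^j(g^2)+O(\Delta^2)$. The leading terms cancel when $\eps_{ij}^2$ is expanded.
\end{proof}

\end{document}
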